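# A Sharp Threshold for Extending the Plug-in Confidence Interval for Entropy to Power Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fix $1<\lambda<2$ and a confidence level above one half. Require a confidence interval for Shannon's entropy to be asymptotically valid under each non-uniform distribution whose ordered probabilities are $O(k^{-\lambda})$, however the letters are arranged. This paper constructs such an interval that agrees to first order with the plug-in interval whenever the ordered probabilities are $o(k^{-2}(\ln k)^{-1})$. Up to rearrangement, this is the normality condition of Zhang and Zhang (2012). The threshold is sharp: for each $c>0$, every valid interval fails to be as short as the plug-in interval under some distribution with tail asymptotic to $ck^{-2}(\ln k)^{-1}$, although the plug-in estimator is still asymptotically normal there. Over the tails asymptotic to $ck^{-2}(\ln k)^{\beta}$, $\beta\ge-1$, the shortest length that can be guaranteed in probability is found, including its constant.**

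***Index Terms*—Entropy, plug-in estimator, adaptive confidence interval, lower bound.**

## I. Introduction

Consider an iid sample $X_1,\dots,X_n$ from a distribution $p=\{p_k\}$ on a countably infinite alphabet. Write $y_k$ for the count of the $k$th letter, $\hat p_k=y_k/n$, and $p_{(1)}\ge p_{(2)}\ge\cdots$ for the ordered probabilities. Put

$$H=-\sum_k p_k\ln p_k,\qquad \sigma^2=\sum_k p_k\ln^2p_k-H^2,$$

and let $\hat H_n$ and $\hat\sigma_n^2$ be the same expressions in $\hat p_k$. A distribution is called non-uniform if $\sigma>0$. With $\Phi$ the standard normal distribution function, the plug-in interval of level $1-\gamma$ is

$$I_n^0=\hat H_n\pm\Phi^{-1}(1-\gamma/2)\,\hat\sigma_n/\sqrt n .$$

For thin tails, this interval was justified by Zhang and Zhang (2012). They obtained $\sqrt n(\hat H_n-H)/\hat\sigma_n\xrightarrow{D}N(0,1)$ when $0<\sigma<\infty$ and some integers $K(n)$ satisfy

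$$K(n)\to\infty,\qquad K(n)=o(\sqrt n),\qquad \sqrt n\sum_{k\ge K(n)}p_k\ln p_k\to0. \tag{1}$$

They observed that (1) just fails for the tail $k^{-2}(\ln k)^{-1}$, and asked whether other estimators could carry normality to thicker tails. Normal laws for bias-corrected estimators were later given by Zhang (2013) and Chen et al. (2018), and Berry–Esseen bounds by Yu and Miao (2026). Mesner (2025) proved that a harmonic estimator is asymptotically normal and efficient whenever $p_{(k)}=o(k^{-2})$. That result suggests that the logarithm in the boundary of (1) comes only from the method of proof.

For tails $k^{-\lambda}$ with $\lambda<2$, the bias of $\hat H_n$ is of larger order than $n^{-1/2}$. See Antos and Kontoyiannis (2001) and Hashino and Tsukuda (2026). Cohen et al. (2021) gave finite-sample intervals that allow such tails, given a known bound on a moment of $-\ln p_{X_1}$. Those intervals are of larger order than $n^{-1/2}$ even when the tail is thin.

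A user seldom knows which case applies, and would like one interval that covers $H$ under thick tails and reduces to $I_n^0$ under thin ones. This paper shows that the boundary of (1) is the sharp boundary for that problem. Coverage under all non-uniform distributions with $p_{(k)}=O(k^{-\lambda})$, for a fixed $\lambda\in(1,2)$, costs nothing to first order where (1) holds. At some distribution with tail $ck^{-2}(\ln k)^{-1}$ it costs a factor greater than one, whatever estimator is used. At some distribution with tail $ck^{-2}(\ln k)^\beta$, $\beta>-1$, it costs a factor of order $(\ln n)^{(1+\beta)/2}$. The upper and lower bounds have the same constant, and the lower bound assumes only pointwise coverage.

Several ideas are borrowed. That coverage over a large class limits the length of an interval on a small one is due to Low (1997), in density estimation. Indistinguishable Poisson mixtures, and linear estimators with large oscillating coefficients, were used for entropy on large finite alphabets by Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Assembling one bad distribution from infinitely many random blocks follows Antos and Kontoyiannis (2001). The critical value used below is that of Imbens and Manski (2004), and the corresponding length appears in Donoho (1994). The exact constant is obtained here by working in the variable $\sqrt{np_k}$, where a periodic comb gives the lower bound and the Fejér kernel gives the upper bound.

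## II. Main Results

Fix $\lambda\in(1,2)$ and $\gamma\in(0,1/2)$, and put

$$\alpha=\frac1\lambda,\qquad \kappa=\frac{2-\lambda}{2(\lambda-1)},\qquad\text{so that}\quad(1+\kappa)(1-\alpha)=\frac12 .$$

Let $\mathscr P_\lambda$ be the class of non-uniform distributions with $p_{(k)}=O(k^{-\lambda})$. A sequence of closed intervals $I_n=I_n(X_1,\dots,X_n)$ is *valid* if

$$\liminf_{n\to\infty}P_p\{H(p)\in I_n\}\ge1-\gamma\quad\text{for each }p\in\mathscr P_\lambda .$$

No uniformity in $p$ is required, and $I_n$ may use the labels of the letters.

For $c>0$ and $\beta\ge-1$, let $\mathscr T(c,\beta)$ be the class of distributions with $p_{(k)}\sim ck^{-2}(\ln k)^\beta$. Put $A(x)=c(\frac12\ln x)^\beta$, $N_p(x)=\#\{k:p_k>x\}$ and $M_p(x)=\sum_{p_k\le x}p_k$. By inversion and summation, membership in $\mathscr T(c,\beta)$ is equivalent to the first of the relations

$$N_p(x)\sim\sqrt{A(1/x)/x},\qquad M_p(x)\sim\sqrt{A(1/x)\,x}\qquad(x\to0), \tag{2}$$

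and implies the second. Define

$$b_n=\pi\kappa\sqrt c\,\left(\tfrac12\ln n\right)^{(1+\beta)/2}.$$

For $v\ge0$, let $z(v)$ solve $\Phi(z)+\Phi(z+v)=2-\gamma$. This function decreases continuously from $\Phi^{-1}(1-\gamma/2)$ to $z(\infty)=\Phi^{-1}(1-\gamma)>0$. Put

$$L(\sigma,b)=b+2\sigma z(b/\sigma).$$

Then $\sqrt n|I_n^0|=L(\hat\sigma_n,0)$. Strict concavity of $\Phi$ on $(0,\infty)$ gives $L(\sigma,b)>L(\sigma,0)$ for $b>0$.

Below, $Z$ is standard normal, $\varphi_j(t)=e^{-t}t^j/j!$, and $C$ denotes constants free of $n$, $j$ and $k$. Inequalities involving $n$ are asserted for large $n$.

**Theorem 1.** *Let $\{I_n\}$ be valid, and let $c>0$, $\beta\ge-1$, $\sigma_0>0$ and $0<\varepsilon<1-2\gamma$. Put $\omega=0$ if $\beta=-1$, and $\omega=1-2\gamma-\varepsilon$ if $\beta>-1$. Then there is a $p\in\mathscr T(c,\beta)$ with $|\sigma(p)-\sigma_0|<\varepsilon$ such that*

$$\limsup_{n\to\infty}P_p\left\{\sqrt n\,|I_n|>(1-\varepsilon)L(\sigma_0,b_n)\right\}>\omega .$$

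The idea is that a mass of order $M_p(1/(n\ln n))$ can be split among far rarer letters without being detected, provided the more frequent letters are adjusted to compensate. Each unit of that mass gains nearly $\kappa\ln n$ in entropy.

The proof uses three lemmas. Let $\mathcal H_j$ be the Hermite polynomials, defined by $\sum_j\mathcal H_j(x)s^j/j!=e^{2xs-s^2}$, and put $c_j(x)=(-1)^jj!\,\mathcal H_{2j}(x)/(2j)!$.

**Lemma 1.** *For real $x,u$ and integers $j\ge0$,*

$$\sum_{j\ge0}c_j(x)\varphi_j(u^2)=\cos2xu,\qquad |c_j(x)|\le\sqrt{2j+1}\,e^{x^2/2}, \tag{3}$$

$$\left|\int_{-\infty}^\infty\varphi_j(u^2)e^{2\mathrm ixu}\,du\right|\le\sqrt\pi\,e^{-x^2/2}. \tag{4}$$

*Proof.* The identity is the real part of the generating function at $s=\mathrm iu$. Differentiating $\int e^{-u^2+2\mathrm ixu}du=\sqrt\pi e^{-x^2}$ in $x$ a total of $2j$ times shows that the left side of (4) equals $\sqrt\pi|\mathcal H_{2j}(x)|e^{-x^2}/(4^jj!)$. Both bounds now follow from $4^j/(2j+1)\le\binom{2j}j\le4^j$ and the inequality $|\mathcal H_j(x)|\le(2^jj!)^{1/2}e^{x^2/2}$ of Indritz (1961). □

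Lemma 2 is a special case of the Hájek–Le Cam local asymptotic minimax theorem. See Theorem 8.11 of van der Vaart (1998); randomization is covered by attaching a uniform variable to each observation.

**Lemma 2.** *Let $\{r^\theta\}$ be a smooth family of positive distributions on a finite set, with Fisher information one at $\theta=0$. Let $\tilde\sigma>0$, and let $\psi\ge0$ be even and nondecreasing on $[0,\infty)$. Suppose that, along one sequence of sample sizes, possibly randomized statistics $\zeta_n$ satisfy $\limsup E_{s/\sqrt n}\,\psi(\zeta_n-s\tilde\sigma)\le\chi$ for every real $s$. Then $E\psi(\tilde\sigma Z)\le\chi$.*

Lemma 3 contains the main construction.

**Lemma 3.** *Fix $0<\eta<1/2$ and put $m=n+n^{2/3}$. For large $n$ there are nonnegative random vectors $W^0,W^1$ of a common finite dimension, and numbers $\delta_n\to0$, $\mu_n$, $e_n^0$, $e_n^1$ and $x_n^-<x_n^+$ with $x_n^\pm=n^{-1+o(1)}$, that have the following properties. The first three hold for every realization.*

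*(i) $\sum_k(W_k^i)^\alpha\le\delta_n$ for $i=0,1$.*

*(ii) $|\sum_kW_k^i-\mu_n|\le n^{-2/3}$ and $|-\sum_kW_k^i\ln W_k^i-e_n^i|\le n^{-2/3}$ for $i=0,1$, where*

$$b_n':=\sqrt n\,(e_n^1-e_n^0)\sim\frac{(1-\eta)^2}{1+\eta}\,b_n .$$

*(iii) The nonzero entries of $W^0$ lie in $(x_n^-,x_n^+]$. For every $x\in[x_n^-,x_n^+]$, the number of them exceeding $x$ is within $n^{1/3}$ of $\sqrt{A(n)}\,\{x^{-1/2}-(x_n^+)^{-1/2}\}$.*

*(iv) Given $W^i$, draw independent Poisson counts with means $mW_k^i$. The total variation distance between the two unconditional laws of the count vector tends to zero.*

*Proof.* Put

$$S=(1+\eta)\sqrt{\tfrac12\ln n},\quad h=\frac\pi S,\quad u_0=n^{-(1-\eta)\kappa/2},\quad U=\ln^2n,\quad a=\sqrt{\frac{A(n)}m}.$$

Let $\Delta$ be the signed measure on the line with an atom of mass $(1-\eta)h/2$ at each point of $h\mathbb Z\pm u_0$, and with density $-1$ on $\{u:\operatorname{dist}(u,h\mathbb Z)>\eta h/2\}$. It is even and $h$-periodic. Each period has mass zero and total variation at most $2h$, so $|\Delta|$ gives mass at most $4$ to any unit interval. On $(0,U]$ define

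$$\nu_0(du)=a\,1[u>\eta h/2]\,du,\qquad \nu_1(du)=\nu_0(du)+ae^{-\eta u^2}\Delta(du).$$

Both measures are nonnegative, live on $[u_0,U]$, and have total mass $n^{-1/2+o(1)}$.

Let $\Lambda_i(du)=mu^{-2}\nu_i(du)$, with total mass $|\Lambda_i|$. Take an integer $J\ge n(1+|\Lambda_0|+|\Lambda_1|)^2$. Let $W^i$ have $J$ iid entries $u^2/m$, where $u$ has law $\Lambda_i/J$ on $(0,U]$ and is zero with the remaining probability. It suffices to prove (iv) and to show that (i)–(iii) hold with probability tending to one. Conditioning on those events then changes each law by $o(1)$.

*The basic estimate.* Let $F(u)=\varphi_j(u^2)e^{-\eta u^2}=(1+\eta)^{-j}\varphi_j((1+\eta)u^2)$ and $\hat F(x)=\int F(u)e^{2\mathrm ixu}du$. By (4),

$$|\hat F(x)|\le\sqrt\pi\,(1+\eta)^{-j}e^{-x^2/(2+2\eta)}.$$

Integrate the Poisson summation formula

$$\sum_{k\in\mathbb Z}F(u+kh)=h^{-1}\sum_{l\in\mathbb Z}\hat F(lS)e^{-2\mathrm ilSu}$$

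against $\Delta$ over one period. The term $l=0$ vanishes. Since $F$ and $\Delta$ are even,

$$\left|\int_0^\infty F\,d\Delta\right|\le\sum_{l\ne0}|\hat F(lS)|\le C(1+\eta)^{-j}n^{-(1+\eta)/4}.$$

Put $d_j=\int_{(0,U]}\varphi_j(u^2)e^{-\eta u^2}\Delta(du)$. The truncation errors, summed over $j$, are at most $\int_U^\infty e^{-\eta u^2}d|\Delta|\le1/n$. Hence

$$\sum_{j\ge0}|d_j|\le Cn^{-(1+\eta)/4},\qquad\sum_{j\ge\ln^2n}|d_j|\le\frac2n. \tag{5}$$

*Property (iv).* One count equals $j+1$ with probability $q_{i,j}/J$, where

$$q_{i,j}=\int\varphi_{j+1}(u^2)\,d\Lambda_i=\frac m{j+1}\int\varphi_j(u^2)\,d\nu_i .$$

Thus $q_{1,j}-q_{0,j}=ma\,d_j/(j+1)$. For $j<\ln^2n$, restrict the integral to $j+1\le u^2\le j+2$, where $\varphi_j(u^2)\ge C^{-1}(j+1)^{-1/2}$ by Stirling's formula. This gives $q_{0,j}\ge C^{-1}ma(j+1)^{-2}$. Use $(\sqrt x-\sqrt y)^2\le\min\{(x-y)^2/y,\,|x-y|\}$, (5), and $ma=n^{1/2+o(1)}$ to obtain

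$$\sum_j\left(\sqrt{q_{1,j}}-\sqrt{q_{0,j}}\right)^2\le Cma\sum_{j<\ln^2n}d_j^2+ma\sum_{j\ge\ln^2n}|d_j|\to0 .$$

The two probabilities of a zero count exceed $1/2$ and differ by at most $(|\Lambda_0|+|\Lambda_1|)/J$. They therefore contribute at most $1/(nJ)$ to the squared Hellinger distance of one count, which is thus $o(1/J)$. Subadditivity over the $J$ independent counts gives (iv).

*Property (ii).* Let $\mu_n=|\nu_0|$, and let $e_n^i$ be the mean of $-\sum_kW_k^i\ln W_k^i$. The mean of $\sum_kW_k^i$ is $|\nu_i|$, and $|\nu_1|-|\nu_0|=a\sum_jd_j=o(n^{-2/3})$. Each sum in (ii) has variance at most $C(U^2/m)|\nu_i|\ln^2n=n^{-3/2+o(1)}$, so Chebyshev's inequality gives the two bounds. Next,

$$e_n^1-e_n^0=a\int_{(0,U]}(\ln m-2\ln u)\,e^{-\eta u^2}\Delta(du).$$

The term $\ln m$ contributes $o(a)$ by (5). Apart from its atom at $u_0$, the measure lives on $[\eta h/2,U]$, where the term $-2\ln u$ contributes $O(a\ln\ln n)$. At the atom that term contributes

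$$(1+o(1))\,a\,\frac{(1-\eta)h}2\,(1-\eta)\kappa\ln n\sim\frac{(1-\eta)^2}{1+\eta}\,\pi\kappa a\sqrt{\tfrac12\ln n}.$$

This dominates the other contributions and gives the stated form of $b_n'$.

*Property (i).* The mean of $\sum_k(W_k^i)^\alpha$ is at most $(u_0^2/m)^{\alpha-1}|\nu_i|=n^{-\eta\kappa(1-\alpha)+o(1)}$. Apply Markov's inequality with $\delta_n=n^{-\eta\kappa(1-\alpha)/2}$.

*Property (iii).* Take $x_n^-=(\eta h/2)^2/m$ and $x_n^+=U^2/m$. The expression in (iii) is then exactly the expected number of entries exceeding $x$. The number of nonzero entries is binomial with mean $n^{1/2+o(1)}$, and given that number they are iid. By the inequalities of Chebyshev and Dvoretzky–Kiefer–Wolfowitz, the largest deviation over $x$ is $O_p(n^{1/4+o(1)})$. □

*Proof of Theorem 1.* Take $0<\eta<\min(\sigma_0,\varepsilon/2)$ with $(1-\eta)^2/(1+\eta)>1-\varepsilon$. When $\beta=-1$, a further smallness requirement appears in Step 4.

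*Step 1: coverage is uniform on a ball.* The distributions with $\sum_kp_k^\alpha<\infty$ form a complete metric space under $d(p,q)=\sum_k|p_k-q_k|^\alpha$. Each has $p_{(k)}=O(k^{-\lambda})$, and those of finite support are dense. The functionals $H$ and $\sigma$ are continuous, because $x\ln x$ and $x\ln^2x$ are Hölder of order $\alpha$ on $[0,1]$. Finite distributions attain every positive value of $\sigma$. So $O=\{p:|\sigma(p)-\sigma_0|<\eta\}$ is a nonempty open set contained in $\mathscr P_\lambda$.

The map $p\mapsto P_p\{H(p)\in I_n\}$ is upper semicontinuous. Indeed,

$$P_q\{H(q)\in I_n\}\le P_p\{H(q)\in I_n\}+n\,d(p,q),$$

and since $I_n$ is closed, Fatou's lemma bounds the upper limit of the right side, as $q\to p$, by $P_p\{H(p)\in I_n\}$. Hence for each $n_0$ the condition

$$P_p\{H(p)\in I_n\}\ge1-\gamma-\eta\quad\text{for all }n\ge n_0 \tag{6}$$

defines a closed set. By validity these sets cover $O$. By Baire's theorem, (6) holds with a single $n_0$ on a ball inside $O$, whose center $r$ may be taken to have finite support.

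On the support of $r$ put $r_k^\theta=r_k\{1-\theta(\ln r_k+H(r))/\sigma(r)\}$. At $\theta=0$ this family has Fisher information one, and $dH(r^\theta)/d\theta=\sigma(r)$. For nonnegative weights $w$ on the remaining letters, with total $|w|<1$, let

$$p[\theta,w]=(1-|w|)\,r^\theta+w .$$

Since $|w|^\alpha\le\sum_kw_k^\alpha$, there is a $\delta\in(0,\eta)$ such that $p[\theta,w]$ lies in the ball whenever $|\theta|\le\delta$ and $\sum_kw_k^\alpha\le\delta$. Moreover,

$$H(p[\theta,w])=(1-|w|)H(r^\theta)-(1-|w|)\ln(1-|w|)-\sum_kw_k\ln w_k. \tag{7}$$

*Step 2: a random member of $\mathscr T(c,\beta)$.* Let $v_k=ck^{-2}(\ln k)^\beta$ for $k\ge k_0$. As $2\alpha>1$, we may choose $k_0$ so that $\sum_kv_k^\alpha\le\delta/2$. Choose sample sizes $n_l$ such that $n_{l+1}\ge n_l^2$, $\sum_l\delta_{n_l}\le\delta/2$, and the windows $(x_{n_l}^-,x_{n_l}^+]$ are disjoint and decreasing.

For each $l$, delete the $v_k$ that lie in the $l$th window. Insert instead, on a block of letters reserved for it, an independent copy of the vector $W^0$ for sample size $n_l$. Call the resulting random weights $w$. By (i), $p[0,w]$ always lies in the ball.

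It also always lies in $\mathscr T(c,\beta)$. The counting function $N_v$ satisfies the first relation in (2), and $A(1/x)\sim A(n_l)$ uniformly on the $l$th window. Given a small $x$, let $l$ be the last index with $x_{n_l}^+>x$. Later replacements do not affect the number of weights exceeding $x$. By (iii), the $l$th changes that number by at most $o(N_v(x))+n_l^{1/3}$. The earlier ones together change it by at most $n_{l-1}^{1/2+o(1)}$. Since $N_v(x)\ge n_l^{1/2+o(1)}$, it follows that $N_{p[0,w]}(x)\sim N_v(x)$.

*Step 3: two indistinguishable mixtures.* Let $\ell_n=(1-\varepsilon)L(\sigma_0,b_n)$ and $\mathcal E_n=\{\sqrt n|I_n|>\ell_n\}$, and suppose the theorem is false. Then $\limsup_nP_{p[0,w]}(\mathcal E_n)\le\omega$ for every realization of $w$. By Fatou's lemma the same holds after averaging over $w$.

From now on $n=n_l$. For each $l$, fix values of all blocks except the $l$th so that the conditional average of $P_{p[0,w]}(\mathcal E_n)$ is at most its overall average. Let $w^i$ consist of the fixed weights together with $W^i$ on the $l$th block. Let $Q_{s,i}$ be the law of a sample of size $n$ from $p[s/\sqrt n,w^i]$, averaged over $W^i$. Then

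$$\limsup Q_{0,0}(\mathcal E_n)\le\omega. \tag{8}$$

By (ii), $1-|w^i|=\tau_n+O(n^{-2/3})$ for constants $\tau_n$. Pass to a subsequence on which $\tau_n\to\tau\in[1-\eta,1]$, and put $\tilde\sigma=\tau\sigma(r)$. By (7) and (ii), there are constants $H_n^\circ$ such that, for each fixed $s$ and uniformly over realizations,

$$\sqrt n\left\{H(p[s/\sqrt n,w^i])-H_n^\circ\right\}=s\tilde\sigma+ib_n'+o(1),\qquad i=0,1. \tag{9}$$

The total variation distance between $Q_{s,0}$ and $Q_{s,1}$ tends to zero. To see this, merge the support of $r$ into one letter and take a sample of Poisson size with mean $m$. Given the weights, the counts are independent. The fixed letters have the same law in both cases. The count of the merged letter has mean $m\tau_n+O(n^{1/3})$, so its law is uniformly within $o(1)$ of the Poisson law with mean $m\tau_n$. The $l$th block is covered by (iv). Now list the observations in random order and keep the first $n$, which is possible with probability $1-o(1)$. Replace each occurrence of the merged letter by an independent draw from $r^{s/\sqrt n}$. This operation does not depend on $i$, and it produces $Q_{s,i}$ up to $o(1)$.

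For fixed $s$ and large $l$, every $p[s/\sqrt n,w^i]$ lies in the ball, by (i). Write $\tilde I_n=\sqrt n(I_n-H_n^\circ)$. Then (6), (9) and the last paragraph give

$$\liminf Q_{s,0}\left\{\operatorname{dist}(s\tilde\sigma+ib_n',\tilde I_n)\le\eta\right\}\ge1-\gamma-\eta,\qquad i=0,1. \tag{10}$$

*Step 4: the length.* Suppose $\beta>-1$. By (10) with $s=0$, the event $|\tilde I_n|\ge b_n'-2\eta$ has $Q_{0,0}$-probability at least $1-2\gamma-2\eta-o(1)$. Since $L(\sigma_0,b_n)\sim b_n\to\infty$, this event eventually implies $\mathcal E_n$. That contradicts (8).

Suppose $\beta=-1$. Then $b_n=b$ and $\ell_n=\ell$ are constant, and $b_n'\to b'=b(1-\eta)^2/(1+\eta)$. The law $Q_{s,0}$ is the image of a sample of size $n$ from $r^{s/\sqrt n}$ under a randomization free of $s$. It is therefore contiguous to $Q_{0,0}$, and (8) gives $Q_{s,0}(\mathcal E_n)\to0$.

Let $\zeta_n$ be the midpoint of $\tilde I_n$ minus $b'/2$, or zero if there is no midpoint. Put $\ell'=\ell+3\eta$. By (10), for either sign,

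$$\liminf Q_{s,0}\left\{|\zeta_n-s\tilde\sigma\pm b'/2|\le\ell'/2\right\}\ge1-\gamma-\eta .$$

Either of the inequalities $|y\pm b'/2|\le\ell'/2$ implies $2|y|\le\ell'+b'$, and both together imply $2|y|\le\ell'-b'$. Hence the loss

$$\psi(y)=\tfrac12\,1[2|y|>\ell'+b']+\tfrac12\,1[2|y|>\ell'-b']$$

satisfies the hypothesis of Lemma 2 with $\chi=\gamma+\eta$. So $E\psi(\tilde\sigma Z)\le\gamma+\eta$.

Now $|\tilde\sigma-\sigma_0|\le\eta(1+\sigma_0)$. As $\eta\to0$, the quantity $E\psi(\tilde\sigma Z)$ therefore tends to

$$\tfrac12P\{2\sigma_0|Z|>\ell+b\}+\tfrac12P\{2\sigma_0|Z|>\ell-b\}.$$

This expression is strictly decreasing in $\ell$ and equals $\gamma$ at $L(\sigma_0,b)$. Since $\ell<L(\sigma_0,b)$, it exceeds $\gamma$. A sufficiently small $\eta$ thus gives a contradiction. □

The bound of Theorem 1 is attained by an explicit interval. For $n\ge3$, put $\rho=1-1/\ln n$, $T=\{(\ln n-\sqrt{\ln n})/2\}^{1/2}$, and

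$$a_j=\rho^j\,\frac2T\int_0^T\left(1-\frac xT\right)c_j(x)\,dx,\qquad \hat G_n=\frac1n\sum_{k:\,y_k\ge1}y_k\,a_{y_k-1}.$$

Let $R_n$ be the number of distinct letters in the sample, and define

$$B_n=\kappa(\ln n)\max(\hat G_n,0)+(\ln n)^{1/4}R_n/n,$$

$$I_n^*=\left[\hat H_n-\hat z\hat\sigma_n/\sqrt n,\ \ \hat H_n+B_n+\hat z\hat\sigma_n/\sqrt n\right],\qquad\hat z=z(\sqrt nB_n/\hat\sigma_n),$$

with $\hat z=z(\infty)$ if $\hat\sigma_n=0$. This interval depends on $\lambda$ and $\gamma$, but not on $c$ or $\beta$.

**Theorem 2.** *The sequence $\{I_n^*\}$ is valid. Moreover:*

*(a) If $p$ is non-uniform and $p_{(k)}=o(k^{-2}(\ln k)^{-1})$, then the endpoints of $I_n^*$ and $I_n^0$ differ by $o_p(n^{-1/2})$.*

*(b) If $p\in\mathscr T(c,\beta)$ with $c>0$ and $\beta\ge-1$, then $\sqrt n|I_n^*|/L(\sigma(p),b_n)\xrightarrow{p}1$.*

Two more lemmas are needed. Sums over $k$ now run over letters with $p_k>0$. Let $t_k=np_k$ and $V_n=\sum_k\min(p_k,1/n)$, and let $Y_k$ be binomial with parameters $n-1$ and $p_k$. We use the identity $E[y_kf(y_k-1)]=t_kEf(Y_k)$ and the inequality

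$$\operatorname{Var}\sum_kf_k(y_k)\le\sum_kt_k\,E[f_k(Y_k+1)-f_k(Y_k)]^2 \tag{11}$$

for square-integrable sums with $f_k(0)=0$. This is the Efron–Stein inequality, with the statistic compared to its value after one observation is deleted. See Theorem 3.1 of Boucheron, Lugosi and Massart (2013).

With $D_n=\sum_k\hat p_k\ln(\hat p_k/p_k)\ge0$, there is the exact decomposition

$$\hat H_n-H=\frac{\sigma Z_n}{\sqrt n}-D_n,\qquad Z_n=\frac1{\sigma\sqrt n}\sum_{i=1}^n(-\ln p_{X_i}-H)\xrightarrow{D}N(0,1). \tag{12}$$

**Lemma 4.** *If $0<\sigma<\infty$, then $\hat\sigma_n\xrightarrow{p}\sigma$, $n\operatorname{Var}D_n\to0$, and $ED_n\le\sum_kp_k\ln(1+1/t_k)$.*

*Proof.* Let $\xi_k=(Y_k+1)/t_k$. Then $E\xi_k\le1+1/t_k$ and $E\xi_k^{-1}=1-(1-p_k)^n\le1$. Since $ED_n=\sum_kp_kE\ln\xi_k$, Jensen's inequality gives the last claim.

From $\ln^2x\le x+1/x-2$ we get $E\ln^2\xi_k\le1/t_k$. If $t_k\le1$, then $1\le\xi_k\le1/p_k$. So $E\ln^2\xi_k\le1+\ln^2p_k$ in all cases, and dominated convergence gives

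$$\Xi_n:=\sum_kp_kE\ln^2\xi_k\to0 .$$

Apply (11) to $f_k(y)=y\ln(y/t_k)-y$, for which $\sum_kf_k(y_k)=nD_n-n$. The increment $f_k(Y_k+1)-f_k(Y_k)$ differs from $\ln\xi_k$ by at most $1/(Y_k+1)$. Also $E(Y_k+1)^{-2}\le\min(1,1/t_k)$. Hence $n\operatorname{Var}D_n\le2\Xi_n+2V_n\to0$.

Finally, $\hat\sigma_n$ is the empirical standard deviation of the values $-\ln\hat p_{X_i}$. That of the values $-\ln p_{X_i}$ tends to $\sigma$. The squared difference of the two is at most $\sum_k\hat p_k\ln^2(\hat p_k/p_k)$, whose mean is $\Xi_n$. □

By (3), $|a_j|\le\rho^j\sqrt{2j+1}\,e^{T^2/2}$, and

$$g(t):=\sum_ja_j\varphi_j(t)=e^{-t/\ln n}\,\frac2T\int_0^T\left(1-\frac xT\right)\cos(2x\sqrt{\rho t})\,dx=e^{-t/\ln n}\,\frac{\sin^2(T\sqrt{\rho t})}{T^2\rho t}. \tag{13}$$

Thus $g$ is a damped Fejér kernel in $\sqrt t$, and in particular $g\ge0$. Put

$$G_n=\sum_kp_kg(t_k),\qquad\bar B_n=\kappa(\ln n)G_n+(\ln n)^{1/4}ER_n/n .$$

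Note that $V_n/2\le ER_n/n\le V_n$.

**Lemma 5.** *If $p\in\mathscr P_\lambda$, then $B_n=\bar B_n+o_p(n^{-1/2}+V_n)$ and $D_n\le B_n+o_p(n^{-1/2})$.*

*Proof.* Let $f(y)=ya_{y-1}$ and $f(0)=0$. Then

$$[f(y+1)-f(y)]^2\le C(y+1)^3\rho^{2y}e^{T^2}\le C(\ln n)^3\rho^ye^{T^2}.$$

Also $t_kE\rho^{Y_k}\le t_ke^{-t_k/(2\ln n)}\le2(\ln n)\min(t_k,1)$. By (11),

$$\operatorname{Var}\hat G_n\le C(\ln n)^4e^{-\sqrt{\ln n}/2}\,n^{-1/2}V_n .$$

It follows that $(\ln n)(\hat G_n-E\hat G_n)=o_p(n^{-1/2}+V_n)$.

Next, $E\hat G_n=\sum_kp_kEa_{Y_k}$, and $|a_j|\le n^{1/4}\rho^{j/2}$. By the usual coupling, the law of $Y_k$ is within $p_k(t_k+1)$ in total variation of the Poisson law with mean $t_k$. So $|Ea_{Y_k}-g(t_k)|\le Cn^{-3/4}\ln^6n$ when $t_k\le\ln^3n$. When $t_k>\ln^3n$, both $|Ea_{Y_k}|$ and $g(t_k)$ are at most $n^{1/4}e^{-t_k/(4\ln n)}\le1/n$. Hence $E\hat G_n-G_n=O(n^{-3/4}\ln^6n)$.

The indicators $1[y_k\ge1]$ are negatively correlated, so $\operatorname{Var}(R_n/n)\le V_n/n\le n^{-1/2}(n^{-1/2}+V_n)^2$. Together with $G_n\ge0$, these estimates prove the first claim.

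For the second claim, let $x_n=n^{-1-\kappa}/\ln n$. Since $M_p(x)\le\sum_k\min(x,Ck^{-\lambda})=O(x^{1-\alpha})$,

$$\sum_kp_k\ln^+(x_n/p_k)=\int_0^{x_n}M_p(x)\,\frac{dx}x=O(x_n^{1-\alpha})=o(n^{-1/2}).$$

If $t_k<(\ln n)^{-2}$, then (13) gives $1-g(t_k)\le t_k/\ln n+T^2t_k/3\le1/\ln n$, and so

$$\ln(1+1/t_k)\le\ln(2/t_k)\le\kappa(\ln n)g(t_k)+\kappa+\ln(2\ln n)+\ln^+(x_n/p_k).$$

Otherwise, $p_k\ln(1+1/t_k)\le\ln(1+\ln^2n)\min(p_k,1/n)$. Summing over $k$ and applying Lemma 4,

$$D_n\le\kappa(\ln n)G_n+C(\ln\ln n)V_n+o_p(n^{-1/2}).$$

The second claim now follows from the first, because $\ln\ln n=o((\ln n)^{1/4})$. □

*Proof of Theorem 2.* Let $p\in\mathscr P_\lambda$. By (12), $H\in I_n^*$ exactly when

$$-\hat z\hat\sigma_n-\sqrt n(B_n-D_n)\le\sigma Z_n\le\hat z\hat\sigma_n+\sqrt nD_n. \tag{14}$$

It suffices to consider subsequences on which $\sqrt n\bar B_n\to b$ and $\sqrt nED_n\to d$ in $[0,\infty]$. Lemmas 4 and 5, with $V_n\le2\bar B_n$, give $\sqrt nB_n\xrightarrow{p}b$, $\sqrt nD_n\xrightarrow{p}d$ and $d\le b$.

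If $b<\infty$, write $z=z(b/\sigma)$. The probability of (14) tends to

$$\Phi(z+d/\sigma)+\Phi(z+(b-d)/\sigma)-1 .$$

This is concave in $d\in[0,b]$ and equals $1-\gamma$ at both ends, so it is at least $1-\gamma$.

If $b=\infty$, the left side of (14) is at most $-\sigma z(\infty)+o_p(1)$, and the right side is at least $\sigma z(\infty)+o_p(1)$. The right side diverges if $d=\infty$, and the left side diverges otherwise. The limiting coverage is again at least $\Phi(z(\infty))=1-\gamma$. This proves validity.

For (a), the hypothesis gives $\sum_k\min(p_k,x)=o(\sqrt{x/\ln(1/x)})$ as $x\to0$. Put $n'=n\rho T^2\sim\frac12n\ln n$. By (13),

$$G_n\le\sum_k\min(p_k,1/n')=o(n^{-1/2}/\ln n),$$

and likewise $V_n=o((n\ln n)^{-1/2})$. So $\sqrt nB_n\xrightarrow{p}0$ and $\hat z\xrightarrow{p}z(0)$, which proves (a).

For (b), let $F_n(v)=M_p(v^2/n')/M_p(1/n')$. By (2), $F_n(v)\to v$ for each $v\ge0$. Since $M_p(x)\asymp\sqrt x\,(\ln(e/x))^{\beta/2}$ on $(0,1]$, we also have $F_n(v)\le Cv^{3/2}$ for $v\ge1$. Therefore

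$$\frac{G_n}{M_p(1/n')}=\int_0^\infty e^{-v^2/(\rho T^2\ln n)}\,\frac{\sin^2v}{v^2}\,dF_n(v)\to\int_0^\infty\frac{\sin^2v}{v^2}\,dv=\frac\pi2,$$

the integral beyond any $v_0\ge1$ being at most $Cv_0^{-1/2}$. By (2), this says that $\sqrt n\,\kappa(\ln n)G_n\sim b_n$. Also by (2), $\sqrt nV_n\sim2\sqrt{A(n)}=O(b_n/\sqrt{\ln n})$. Since $b_n$ is bounded away from zero, Lemma 5 gives $\sqrt nB_n/b_n\xrightarrow{p}1$. Part (b) follows from $\sqrt n|I_n^*|=L(\hat\sigma_n,\sqrt nB_n)$. □

The two theorems together show that the boundary of (1) is sharp.

**Corollary 1.** *There is a valid sequence whose endpoints differ from those of $I_n^0$ by $o_p(n^{-1/2})$ under every distribution satisfying $0<\sigma<\infty$ and (1). On the other hand, for every $c>0$:*

*(a) No valid sequence satisfies $|I_n|\le(1+o_p(1))|I_n^0|$ under every $p\in\mathscr T(c,-1)$.*

*(b) There are no statistics $\tilde H_n$ and $\tilde\sigma_n>0$ such that $\sqrt n(\tilde H_n-H)/\tilde\sigma_n\xrightarrow{D}N(0,1)$ under every $p\in\mathscr P_\lambda$ and $\tilde\sigma_n\xrightarrow{p}\sigma$ under every $p\in\mathscr T(c,-1)$.*

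The link with (1) is the following.

**Lemma 6.** *Condition (1) holds for some enumeration of the letters if and only if $p_{(k)}=o(k^{-2}(\ln k)^{-1})$.*

*Proof.* Suppose (1) holds, and take $n=k^2$. For large $k$, at least $k/2$ of the letters of ranks $k+1,\dots,2k$ have index at least $K(n)$. Each has probability between $p_{(2k)}$ and $1/k$, and so contributes at least $p_{(2k)}\ln k$ to the entropy. Hence (1) gives $k^2p_{(2k)}\ln k\to0$, and monotonicity handles the odd ranks.

Conversely, the tail condition gives $-\sum_{k\ge K}p_{(k)}\ln p_{(k)}=o(1/K)$. So (1) holds in decreasing order with $K(n)=\lceil\epsilon_n\sqrt n\rceil$, if $\epsilon_n\to0$ slowly enough. □

*Proof of Corollary 1.* The first statement follows from Lemma 6 and Theorem 2(a).

For (a), let $b=\pi\kappa\sqrt c$, and choose $\varepsilon\in(0,1-2\gamma)$ with $(1-\varepsilon)L(1,b)>(1+\varepsilon)L(1,0)$. Take the distribution $p$ given by Theorem 1 with $\sigma_0=1$. By Lemma 4, $\sqrt n|I_n^0|\xrightarrow{p}\sigma(p)L(1,0)<(1+\varepsilon)L(1,0)$. But $\sqrt n|I_n|$ exceeds $(1-\varepsilon)L(1,b)$ with a probability that does not tend to zero.

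For (b), apply (a) to the intervals $\tilde H_n\pm z(0)\tilde\sigma_n/\sqrt n$. □

**Example 1.** *If $p_k$ is proportional to $e^{-\mu k}$ with $\mu>0$, to $k^{-\mu}$ with $\mu>2$, or to $1/(k^2\ln^2k)$ for $k\ge2$, then $I_n^*$ and $I_n^0$ agree to first order.*

These are the examples in which Zhang and Zhang (2012) verified (1).

**Example 2.** *If $p_k=c/(k^2\ln k)$ for $k\ge2$, then $\sqrt n|I_n^*|\xrightarrow{p}L(\sigma,\pi\kappa\sqrt c)>L(\sigma,0)$.*

This is their borderline example. By Theorem 1, no valid sequence improves on this length by a fixed factor under all distributions with the same asymptotic tail.

**Example 3.** *If $p_k=6/(\pi^2k^2)$, then $|I_n^*|=(1+o_p(1))\,\kappa\sqrt{3(\ln n)/n}$.*

The constant is optimal in the same sense. Entropy can be estimated at the rate $n^{-1/2}$ under such tails (Mesner, 2025), but no valid interval has length of that order under all of them.

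## III. Remarks

For $-1\le\beta<0$, the loss in Theorem 1 is not caused by bias at the true distribution. If $p_{(k)}\le\epsilon k^{-2}$ for $k>k_0$, then Lemma 4 gives

$$ED_n\le\frac{k_0}n+\int_0^\infty\frac\epsilon{x^2}\ln\left(1+\frac{x^2}{n\epsilon}\right)dx=\frac{k_0}n+\pi\sqrt{\frac\epsilon n}.$$

By (12), the plug-in estimator is therefore asymptotically normal for every non-uniform $p$ with $p_{(k)}=o(k^{-2})$, as Mesner (2025) conjectured. In the band between $k^{-2}(\ln k)^{-1}$ and $k^{-2}$, the interval $I_n^0$ has the right coverage. The difficulty is that the sample may be unable to exclude another member of $\mathscr P_\lambda$ whose entropy is larger by nearly $b_n/\sqrt n$.

The threshold is the same for every $\lambda\in(1,2)$; only the constant $\kappa$ changes. Since $\kappa\to\infty$ as $\lambda\to1$, an interval that is valid under all power tails cannot stay within any fixed multiple of the length of $I_n^0$ throughout $\mathscr T(c,-1)$.

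Theorem 1 concerns some distribution with the given tail, and cannot hold for one named in advance. A procedure could test consistently for that one distribution and report its entropy exactly. The proof also uses the fact that $\mathscr P_\lambda$ allows every arrangement of the letters, so it says nothing about models in which their order of probability is known.

All results here are asymptotic, and no claim is made about $I_n^*$ at moderate sample sizes. Under tails $k^{-\mu}$ with $\lambda\le\mu<2$, the interval is valid, but the optimal length is not determined in this paper.
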